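# Causal Inference from Local Statistics on Topologies with Unbounded Indegree

Claude

*Autonomous unpublished manuscript*

Abstract— **If a process in a causal stochastic system has at most $K$ parents, they can be identified from the joint laws of $K+1$ processes at a time. We show that the same statistics suffice under a much weaker hypothesis: at every history, some $K$ processes determine the law of the next step. These processes may change with the history, so the indegree can be arbitrarily large. If it is known only that at most $K$ processes are individually pivotal at each history, we show that the required order of statistics is $\Theta(K^2)$.**

## I. INTRODUCTION

Neurons, genes and traders all form networks in which the past of some processes affects the future of others. A generative model graph records these influences, with one node for each process and an edge from each of its parents. The graph is defined through the joint law of the whole network. That law is rarely available, since its dimension is large and often only a few processes can be recorded together.

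Quinn, Kiyavash, and Coleman showed that sparsity removes the need for it [1, Theorem 5.3]. If a process has at most $K$ parents, they can be found by comparing the directed informations from all groups of $K$ processes. This uses marginals of order $K+1$, and no smaller order works in general [2].

A bound on the indegree, however, excludes systems that are sparse at every moment but not sparse overall. A router forwards traffic from one port at a time, yet every port is a parent of its output. A gene may have many regulators, of which only a few matter in any one state of the cell. The order of statistics in [1] grows with the number of processes that ever matter. We ask whether it can depend only on the number that matter at once.

We give two ways of counting this number and obtain the following results for finite alphabets:

- Suppose that at each history some $K$ processes fix the law of the next step, whatever the others have done. We give an algorithm that recovers all parents and all transition probabilities from marginals of order $K+1$ (Theorem 4.2). This order is optimal. The hypothesis holds whenever the indegree is at most $K$, and it can hold with $K=2$ when every other process is a parent.
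- Suppose only that at each history at most $K$ processes can change that law on their own. We show that marginals of order $K^2+1$ suffice (Theorem 5.3) and that order at least $(K+1)^2/9$ is necessary (Theorem 6.2).
- Under the second hypothesis, order $\Omega(K^2/\log K)$ is necessary just to decide whether the process has a parent, even if the joint law of all other processes is known (Theorem 6.7).

Both algorithms are distributed, as in [1]. They treat each process separately, and they need neither faithfulness nor sparsity in the rest of the network.

## II. RELATED WORK

The closest results are [1] and its journal version [2]. The latter adds sample complexity bounds and an adaptive algorithm of order $K+2$ under a faithfulness condition. Later work includes bounded-degree approximations [3] and greedy search under faithfulness [4]. When these methods recover a parent set exactly, they use a marginal that contains the whole set.

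Dependence that varies with the values of other variables is known as context-specific independence [5], [6]. Rios, Markham, and Solus [7] learn models in which small contexts partition the state space. Our contexts may overlap, and Example 2 shows that this is more general.

Learning from a few attributes per example was introduced by Ben-David and Dichterman [8]. They showed that $K$-CNF and $K$-DNF formulas can be learned from $K$ attributes, a Boolean precursor of Theorem 4.2. The corresponding statement fails for decision lists [9]. Starting from the most extreme conditional law is an idea used by Kearns and Schapire [10]. Their procedure conditions on the failure of all earlier tests, which requires statistics of high order.

Our two counts correspond to certificate complexity and sensitivity [11]. Theorem 5.3 relies on Huang's sensitivity theorem [12], carried to larger alphabets by restriction to subcubes, as in [13]. The lower bounds draw on known ways of keeping sensitivity small: disjunctions over blocks [14], codes and well-separated certificates [15], [16], and tournaments [17]. They also use the duality for weak sign representation [18], secret sharing by Reed–Solomon codes [19], and the polynomial structure of subsequence counts [20].

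Section III gives the definitions. Sections IV and V present the two algorithms, and Section VI proves the lower bounds.

## III. DEFINITIONS

### A. Notation

- Write $[m]=\{1,\dots,m\}$ and $[m]_i=[m]\setminus\{i\}$.
- There are $m$ processes $\mathbf X_j=(X_{j,1},\dots,X_{j,n})$ on a finite alphabet $\mathsf X$. Write $X_j^t=(X_{j,1},\dots,X_{j,t})$ and $\underline{\mathbf X}_B=(\mathbf X_j:j\in B)$.
- A *marginal of order $r$* is the joint law of $r$ entire processes.
- The causally conditioned directed information is
$$\mathrm I(\mathbf X_j\to\mathbf X_i\,\|\,\underline{\mathbf X}_B)=\sum_{t=1}^n \mathrm I\big(X_j^{t-1};X_{i,t}\mid X_i^{t-1},\underline X_B^{t-1}\big).$$
- A real function on a product of finite sets has *degree* at most $D$ if it is a sum of terms that each depend on at most $D$ coordinates.
- Coordinate $j$ is *pivotal* for a function $f$ at $w$ if some change of $w_j$ alone changes $f(w)$. The *sensitivity* of $f$ is the largest number of coordinates that are pivotal at one point.

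### B. Generative Model Graphs

*Assumption 1:* Every joint trajectory has positive probability. For each $t$, the variables $X_{1,t},\dots,X_{m,t}$ are independent given the past of the whole system.

This is the setting of [2]. The paper [1] is phrased for Borel alphabets, which we do not treat.

A *minimal generative model* assigns to each $i$ a smallest set $A(i)\subseteq[m]_i$ such that, for all $t$, the law of $X_{i,t}$ given the whole past depends only on the pasts of $\mathbf X_i$ and $\underline{\mathbf X}_{A(i)}$. The elements of $A(i)$ are the *parents* of $i$ in the generative model graph.

*Lemma 3.1 ([2]):* Under Assumption 1, the minimal generative model is unique, and $j\in A(i)$ iff $\mathrm I(\mathbf X_j\to\mathbf X_i\,\|\,\underline{\mathbf X}_{[m]\setminus\{i,j\}})>0$.

Fix a target $\mathbf Y\equiv\mathbf X_i$. A *stage* is a pair $(t,y)$ with $2\le t\le n$ and $y\in\mathsf X^{t-1}$. At a given stage, let $\Sigma=\mathsf X^{t-1}$ and $W_j=X_j^{t-1}$, and call $W=(W_j:j\in[m]_i)\in\Sigma^{m-1}$ the *history*. One coordinate of $W$ is thus the entire past of one process. All probabilities at a stage are conditional on $Y^{t-1}=y$. The *kernel* of the stage is
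$$f(w)=P(Y_t=\cdot\mid W=w).$$
By Lemma 3.1 and positivity,
$$j\in A(i)\iff\text{the kernel of some stage depends on }w_j.\tag{1}$$

### C. Context Indegree and Pivotal Indegree

A *context* $c$ assigns a value $c_j\in\Sigma$ to each $j$ in a set $B(c)\subseteq[m]_i$. Its *size* is $|B(c)|$, and $[c]$ denotes the set of histories that agree with it. Deleting the assignment to $j$ gives the context $c^{-j}$. Two contexts are *compatible* if they agree wherever both are defined, that is, if $[c]\cap[c']\ne\emptyset$. A context is *sufficient* if $f$ is constant on $[c]$.

*Definition 3.2:* The *context indegree* $\kappa(i)$ is the least $K$ such that, at every stage, every history lies in $[c]$ for some sufficient context $c$ of size at most $K$.

*Definition 3.3:* The *pivotal indegree* $s(i)$ is the largest sensitivity of the kernel over all stages.

A sufficient context containing $w$ must fix every coordinate that is pivotal at $w$. A context that fixes all parents is sufficient. Hence
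$$s(i)\le\kappa(i)\le|A(i)|.\tag{2}$$

## IV. DISCOVERING GENERATIVE MODEL GRAPHS WITH BOUNDED CONTEXT INDEGREE

We begin with two binary examples in which the context indegree is far below the indegree. In both, the processes other than $\mathbf Y$ consist of independent fair bits, and $\epsilon_t$ is independent Bernoulli$(\frac14)$ noise.

*Example 1:* Take $2^\ell$ processes $\mathbf X_j$, a selector $\mathbf Z$, and a horizon $n>\ell$. The first $\ell$ symbols of $\mathbf Y$ are fair bits. For $t>\ell$, the previous $\ell$ symbols of $\mathbf Z$ name an index $J_t$, and
$$Y_t=X_{J_t,t-1}\oplus\epsilon_t.$$
All $m-1$ other processes are parents of $\mathbf Y$, so the only marginal containing $\mathbf Y$ and its parents is the full joint law. The context indegree is 2.

*Example 2:* Arrange $K^2$ processes in a square array. Let $Y_t\oplus\epsilon_t$ indicate that some row was all ones at time $t-1$. A row of ones determines the kernel, and so does one zero from each row. The context indegree is therefore at most $K$, while the indegree is $K^2$.

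The multilinear expansion of this kernel contains the product of all $K^2$ bits, so the kernel and its logarithm have degree $K^2$. In particular, no partition of the histories into smaller contexts can represent it, and neither can a log-linear model of lower degree.

The method of [1] looks for a group of $K$ processes that carries all the causal information. In these examples there is no such group, so we look for sufficient contexts instead. A direct test of sufficiency would condition on further processes and exceed order $K+1$. The next lemma replaces that test with a comparison between contexts. At a fixed stage, let
$$h(c)=H(Y_t\mid W\in[c]),\qquad \Delta(c)=\mathrm I(W;Y_t\mid W\in[c]),$$
where the conditioning is on the event $W\in[c]$. The entropy $h(c)$ is determined by a marginal of order $|B(c)|+1$.

*Lemma 4.1:* Suppose $\kappa(i)\le K$, and let $c$ be a context.

1) If $c$ is sufficient, then $h(c')=h(c)$ for every sufficient $c'$ compatible with $c$.
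2) If $c$ is not sufficient, then $\Delta(c)>0$, and there is a sufficient $c'$ of size at most $K$, compatible with $c$, such that $h(c')\le h(c)-\Delta(c)$.

*Proof:* For 1), take $w\in[c]\cap[c']$. Both entropies equal $H(f(w))$.

For 2), every history in $[c]$ has positive probability and $f$ is not constant on $[c]$. Thus $\Delta(c)>0$. By the definition of mutual information,
$$h(c)-\Delta(c)=\mathbb E\big[H(f(W))\mid W\in[c]\big].$$
Some $w\in[c]$ therefore has $H(f(w))\le h(c)-\Delta(c)$. Let $c'$ be a sufficient context of size at most $K$ with $w\in[c']$. It is compatible with $c$, and $h(c')=H(f(w))$. ∎

A context is thus insufficient exactly when it is compatible with a small sufficient context of lower entropy. This criterion can be evaluated recursively, in order of entropy. The tolerance $\gamma$ below is zero when the statistics are exact.

**Algorithm 1. ContextRecovery**

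**Input:** target $i$, bound $K\le m-1$, the marginals of order $K+1$ that contain $\mathbf X_i$, tolerance $\gamma\ge0$.

1. $parents(i)\leftarrow\emptyset$
2. **For** each stage
3. $\quad$ Compute $h(c)$ for all contexts of size at most $K$
4. $\quad \mathcal S\leftarrow\emptyset$
5. $\quad$ **For** each such $c$, in nondecreasing order of $h(c)$
6. $\qquad$ **If** no $c'\in\mathcal S$ compatible with $c$ has $h(c')<h(c)-\gamma$, add $c$ to $\mathcal S$
7. $\quad$ **For** $c\in\mathcal S$ and $j\in B(c)$
8. $\qquad$ **If** $c^{-j}\notin\mathcal S$, add $j$ to $parents(i)$

Let $\Delta>0$ be a lower bound on $\Delta(c)$ over all stages and all insufficient contexts of size at most $K$.

*Theorem 4.2:* Suppose Assumption 1 holds and $\kappa(i)\le K$. Then Algorithm 1 with $\gamma=0$ returns $A(i)$, and at every stage $\mathcal S$ is the set of all sufficient contexts of size at most $K$. The same is true for any $0\le\gamma<\Delta/2$ if each $h(c)$ is replaced by an estimate $\hat h(c)$ with error at most $\gamma/2$.

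*Proof:* The first claim is the case $\gamma=0$ of the second. Fix a stage. We show, by induction along the order in line 5, that a context is accepted iff it is sufficient.

Let $c$ be sufficient. Every compatible $c'$ already in $\mathcal S$ is sufficient by induction. Lemma 4.1 gives $h(c')=h(c)$, so $\hat h(c')\ge\hat h(c)-\gamma$. Hence $c$ is accepted.

Let $c$ be insufficient, and take $c'$ from part 2) of Lemma 4.1. Then
$$\hat h(c')\le\hat h(c)-\Delta+\gamma<\hat h(c)-\gamma.$$
So $c'$ was examined before $c$, and it was accepted by induction. Hence $c$ is rejected.

It remains to check line 8. If $c$ is sufficient and $f$ does not depend on $w_j$, then $c^{-j}$ is also sufficient, and $j$ is not added. Conversely, suppose that $w$ and $w'$ differ only at $j$ and that $f(w)\ne f(w')$. Choose $c\in\mathcal S$ with $w\in[c]$. Then $j\in B(c)$, and $[c^{-j}]$ contains both $w$ and $w'$. Thus $c^{-j}\notin\mathcal S$, and $j$ is added. By (1), the output is $A(i)$. ∎

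By (2), Theorem 4.2 covers every finite-alphabet system covered by the bounded-indegree theorem of [1], [2], using the same marginals. Algorithm 1 has three further properties.

1) *It recovers the dynamics.* We have $f(w)=P(Y_t=\cdot\mid W\in[c])$ for any $c\in\mathcal S$ with $w\in[c]$. If every process has context indegree at most $K$, the full joint law is recovered.

2) *Its order is optimal.* Let $Y_t$ be a noisy parity of the previous bits of $K$ independent fair processes. All marginals of order $K$ then agree with those of the empty graph, as observed in [2].

3) *For fixed $K$, its cost is nearly linear in the size of its input.* The indicator that $c'$ is compatible with $c$ is
$$\prod_{j\in B(c)}\Big(1-\mathbb 1[j\in B(c')]+\mathbb 1[j\in B(c'),\,c'_j=c_j]\Big).$$
This expands into at most $3^K$ signed terms. Each term asks that $c'$ be defined on one set of coordinates and take given values on a disjoint set. Keep a counter for every such pattern, and enter an accepted $c'$ in its at most $3^K$ counters once the scan passes $h(c')+\gamma$. After sorting, line 6 then costs $O(3^K)$ counter operations per context.

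The tolerance in Theorem 4.2 also gives a finite-sample guarantee.

*Corollary 4.3:* Under the hypotheses of Theorem 4.2, let $p_0$ be the least unconditional probability of an event $\{Y^{t-1}=y,\,W\in[c]\}$ with $c$ of size at most $K$. Choose $0<\varepsilon\le\frac12$ with $\varepsilon\log(|\mathsf X|/\varepsilon)\le\Delta/6$. Suppose each marginal is estimated from at least
$$\frac{2|\mathsf X|^2}{\varepsilon^2p_0^2}\,\ln\frac{2n\,m^K|\mathsf X|^{(K+1)n}}{\delta}$$
independent trajectories. Then Algorithm 1 with $\gamma=\Delta/3$ returns $A(i)$ with probability at least $1-\delta$.

*Proof:* There are at most $n\,m^K|\mathsf X|^{(K+1)n}$ events of the form $\{Y^t=y^t,\,W\in[c]\}$. Estimate each from one marginal, chosen according to $B(c)$. By Hoeffding's inequality and a union bound, all errors are at most $\varepsilon p_0/(2|\mathsf X|)$ with probability at least $1-\delta$. Each conditional law of $Y_t$ then has $\ell_1$ error at most $\varepsilon$. Laws within $\ell_1$ distance $\varepsilon\le\frac12$ have entropies within $\varepsilon\log(|\mathsf X|/\varepsilon)$ [21, Theorem 17.3.3]. This is at most $\gamma/2$, so Theorem 4.2 applies. ∎

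Table 1 compares the methods, including the one developed next.

| Method | Hypothesis | Order used | Order necessary | Allows unbounded indegree |
|---|---|---|---|---|
| [1], [2] | indegree $\le K$ | $K+1$ | $K+1$ | no |
| Alg. 1 | context indegree $\le K$ | $K+1$ | $K+1$ | yes |
| Alg. 2 | pivotal indegree $\le K$ | $K^2+1$ | $\ge(K+1)^2/9$ | yes |

Table 1. Orders of the marginals for exact recovery. Each hypothesis is weaker than the one above it.

## V. DISCOVERING GENERATIVE MODEL GRAPHS WITH BOUNDED PIVOTAL INDEGREE

A kernel can have few pivotal coordinates everywhere and still require large sufficient contexts.

*Example 3:* Let $N=2^k-1$ with $k\ge2$, and let $\mathcal H\subset\{0,1\}^N$ be the Hamming code. Its minimum distance is 3 and its dual distance is $(N+1)/2$. Thus a word outside $\mathcal H$ has at most one neighbor in $\mathcal H$, and any $(N-1)/2$ coordinates of a uniform codeword are independent fair bits.

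Split $\theta N$ bits into $\theta$ blocks of length $N$, and let $\alpha$ indicate that no block is a codeword. Where $\alpha=1$, at most one bit per block is pivotal, for a total of at most $\theta$. Where $\alpha=0$, a pivotal bit must lie in the only block that is a codeword, so there are at most $N$. Yet a context that forces $\alpha=1$ must fix at least $(N+1)/2$ bits in every block.

A bound on the pivotal indegree therefore cannot be used as the input $K$ of Algorithm 1. It does, however, bound the degree of the kernel.

*Lemma 5.1 (Huang [12]):* A function $\{0,1\}^d\to\{0,1\}$ of sensitivity at most $K$ has degree at most $K^2$ as a real multilinear polynomial.

Fix a stage and a baseline value $0\in\Sigma$. For each context $c$ that never assigns the value $0$, call $\phi_c=\mathbb 1_{[c]}$ a *monomial*. The monomials form a basis of the real functions on $\Sigma^{m-1}$, being the tensor product of bases for the single coordinates. Those of size at most $D$ span the functions of degree at most $D$. A function depends on $w_j$ iff its expansion contains a monomial with $j\in B(c)$. The product of two monomials is a monomial or zero.

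*Lemma 5.2:* If $f$ has sensitivity at most $K$, then $\Psi\circ f$ has degree at most $K^2$ for every real function $\Psi$.

*Proof:* By linearity it suffices to treat the indicator $\psi$ of a level set of $f$, which has sensitivity at most $K$. Given a monomial $\phi_c$, restrict $\psi$ to the histories with $w_j\in\{0,c_j\}$ on $B(c)$ and $w_j=0$ elsewhere. The restriction is a Boolean function of the bits $\mathbb 1[w_j=c_j]$, with sensitivity at most $K$. The coefficient of the product of all these bits is the coefficient of $\phi_c$ in $\psi$. By Lemma 5.1 it vanishes when $|B(c)|>K^2$. ∎

Let $D=\min\{K^2,m-1\}$. Least squares regression on functions of degree $D$ would recover $f$, but it uses moments of order $2D$. We avoid those moments because $\|f\|^2$ also has degree at most $D$, by Lemma 5.2.

Let $\phi(w)$ be the column vector of monomials of size at most $D$. For a matrix $G$ with columns indexed by $\mathsf X$ and a symmetric matrix $Q$, put $g=G^{T}\phi$ and $q=\phi^{T}Q\phi$. Consider the program
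$$\max_{G,Q}\ \mathbb E\big[2g_{Y_t}(W)-q(W)\big]\quad\text{subject to}\quad\begin{pmatrix}Q&G\\G^{T}&I\end{pmatrix}\succeq0,\quad \deg q\le D.\tag{3}$$
The degree constraint sets the coefficients of the larger monomials in $q$ to zero, so it is linear in $Q$. On the feasible set, the objective is determined by the marginals of order $D+1$ that contain $\mathbf Y$. Thus (3) is a semidefinite program whose size is polynomial in the size of those marginals.

**Algorithm 2. PivotalRecovery**

**Input:** target $i$, bound $K$, the marginals of order $D+1$ that contain $\mathbf X_i$.

1. $parents(i)\leftarrow\emptyset$
2. **For** each stage
3. $\quad$ Find a maximizer $(G,Q)$ of (3)
4. $\quad$ **For** each nonzero row $c$ of $G$, add $B(c)$ to $parents(i)$

*Theorem 5.3:* Suppose Assumption 1 holds and $s(i)\le K$. Then (3) has a maximizer, every maximizer satisfies $g=f$, and Algorithm 2 returns $A(i)$.

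*Proof:* The matrix constraint is equivalent to $Q\succeq GG^T$, so $q(w)\ge\|g(w)\|^2$ for all $w$. Also $\mathbb E[g_{Y_t}(W)]=\mathbb E\langle f(W),g(W)\rangle$. The objective at any feasible point is therefore at most
$$\mathbb E\big[2\langle f,g\rangle-\|g\|^2\big]=\mathbb E\|f\|^2-\mathbb E\|f-g\|^2.\tag{4}$$
By Lemma 5.2, $f=G_0^T\phi$ for some $G_0$, and $\|f\|^2$ has degree at most $D$. Hence $(G_0,G_0G_0^T)$ is feasible, with value $\mathbb E\|f\|^2$. By (4) it is a maximizer, and every maximizer has $\mathbb E\|f-g\|^2=0$.

Positivity now gives $g=f$ everywhere, and so $G=G_0$. Line 4 adds exactly the coordinates on which $f$ depends, and (1) completes the proof. ∎

## VI. LIMITS ON DISCOVERY FROM LOCAL STATISTICS

We now show that the quadratic order is not an artifact of Algorithm 2. The following construction turns a statement about functions into one about systems.

Let $\mu$ be a positive law on $(\{0,1\}^L)^{m-1}$, and let $g$ map that set into $[-1,1]$. Define a binary system $\mathcal N(\mu,g)$ with target $\mathbf Y\equiv\mathbf X_m$ and horizon $n=(m-1)L+1$ as follows. Draw $w$ from $\mu$. Process $j<m$ emits the bits of $w_j$ at times $(j-1)L+1,\dots,jL$. Given the past, $Y_n=1$ with probability $\frac12+\frac14g(w)$. All remaining variables are fresh fair bits.

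*Lemma 6.1:* The system $\mathcal N(\mu,g)$ satisfies Assumption 1. The parents of $\mathbf Y$ are the coordinates on which $g$ depends, and its pivotal indegree is the sensitivity of $g$. The law of $(\mathbf Y,\underline{\mathbf X}_B)$ is determined by the values $\mathbb E_\mu[p]$ and $\mathbb E_\mu[gp]$ for functions $p$ of $w_B$.

*Proof:* Positivity is clear. At each time, at most one variable is not a fresh fair bit, which gives the conditional independence. The kernel is constant before time $n$, and at time $n$ it is an injective function of $g(w)$. This gives the parents and the pivotal indegree. The last claim follows by taking $p$ to be the indicator of a value of $w_B$. ∎

### A. Unknown Law of the Other Processes

*Theorem 6.2:* For every $K\ge5$ there are two binary systems satisfying Assumption 1 such that $\mathbf Y$ has pivotal indegree at most $K$ in both, its parent sets differ, and all marginals of order less than $(K+1)^2/9$ agree.

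*Proof:* Let $N+1$ be the largest power of two not exceeding $2(K+1)/3$, and let $\theta=K-N$. Then $N\ge3$. The numbers $\theta$ and $N+1$ sum to $K+1$, and each is at least $(K+1)/3$. Hence
$$\theta(N+1)/2\ge(K+1)^2/9.\tag{5}$$
Take $L=1$ and $w=(U,V)$, where $U$ and $V$ each consist of $\theta$ blocks of $N$ bits. Let $\alpha$ and $\beta$ be the function of Example 3 applied to $U$ and to $V$, respectively. Put
$$g_1=\alpha,\qquad g_2=\alpha(1-\beta).$$
By Example 3, $g_1$ has sensitivity at most $\max\{\theta,N\}$. The function $g_2$ has at most $N$ pivotal bits where $\alpha=0$, at most $\theta$ where $\alpha=\beta=1$, and at most $\theta+N=K$ where $\alpha=1$ and $\beta=0$. Only $g_2$ depends on $V$.

Let $\lambda$ be the law under which the blocks are independent, and each is uniform on $\mathcal H$ or uniform on its complement with equal probability. Give a block the sign $-1$ if it is a codeword and $+1$ otherwise. Let $\chi_U$ and $\chi_V$ be the products of the signs in $U$ and in $V$. Then
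$$\alpha\chi_U=\alpha,\qquad\beta\chi_V=\beta.\tag{6}$$
Define
$$\mu_1=\lambda\cdot\big(1-\tfrac12\chi_U\beta\big),\qquad\mu_2=\lambda\cdot\big(1-\tfrac12\chi_U\chi_V\big).$$

Let $p$ depend on fewer than $\theta(N+1)/2$ bits. In some block of $U$ it reads at most $(N-1)/2$ bits. Those bits are uniform on $\mathcal H$, and hence also on its complement. Under $\lambda$, the sign of that block is therefore fair and independent of those bits and all other blocks jointly. The same holds for some block of $V$. It follows that
$$\mathbb E_\lambda[p\chi_U\beta]=\mathbb E_\lambda[p\chi_U\chi_V]=\mathbb E_\lambda[p\alpha\chi_V]=0.\tag{7}$$
So $\mu_1$ and $\mu_2$ are positive probability laws, and $\mathbb E_{\mu_1}[p]=\mathbb E_{\mu_2}[p]$. By (6),
$$\mathbb E_{\mu_1}[g_1p]=\mathbb E_\lambda\big[p\alpha(1-\tfrac12\beta)\big],\qquad\mathbb E_{\mu_2}[g_2p]=\mathbb E_\lambda\big[p\alpha(1-\tfrac12\beta-\tfrac12\chi_V)\big].$$
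These are equal by (7). By (5) and Lemma 6.1, the systems $\mathcal N(\mu_1,g_1)$ and $\mathcal N(\mu_2,g_2)$ have the required properties. ∎

### B. Known Law of the Other Processes

In Theorem 6.2, a change in the kernel is offset by a change in the law of the other processes. We next show that knowing this law saves at most a logarithmic factor in the order.

The construction hides a list of labeled items in the history, and the target responds to the first label. A small marginal reveals a few items and their relative order, but not their positions in the list. The next lemma shows that such information cannot be combined to give the sign of the first label.

Call $F:\{\pm1\}^M\to\mathbb R$ an *$R$-pattern statistic* if it is a sum of functions of the form
$$\sum_{j_1<\dots<j_d}\psi(z_{j_1},\dots,z_{j_d}),\qquad 0\le d\le R.\tag{8}$$
We use the inequalities of Bernstein and Markov [22]. They state that a real polynomial $b$ of degree at most $R$ with $|b|\le1$ on $[-1,1]$ satisfies $|b'(0)|\le R$, and $|b'|\le R^2$ on $[-1,1]$.

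*Lemma 6.3:* Let $R\ge1$ and $M>52R^4$. If $F$ is an $R$-pattern statistic and $z_1F(z)\ge0$ for all $z$, then $F=0$.

*Proof:* Let $z$ be uniform. Put $\eta=\mathbb E|F|$, $b(j)=\mathbb E[z_jF]$, and $S=\sum_jb(j)z_j$. The hypothesis gives $b(1)=\eta$.

For $\rho\in[-1,1]$, let $\xi$ be a vector of independent signs of mean $\rho$, independent of $z$. The quantity $\mathbb E[\operatorname{sgn}(S)F(\xi_1z_1,\dots,\xi_Mz_M)]$ is a polynomial in $\rho$ of degree at most $R$. It is bounded by $\eta$ in absolute value, and its derivative at $0$ is $\mathbb E|S|$. Bernstein's inequality gives $\mathbb E|S|\le R\eta$. Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, Hölder's inequality gives $\mathbb ES^2\le3(\mathbb E|S|)^2$. Thus
$$\sum_{j=1}^Mb(j)^2\le3R^2\eta^2.\tag{9}$$

The function (8) contributes
$$\sum_{l=1}^d\mathbb E[z_l\psi(z_1,\dots,z_d)]\binom{j-1}{l-1}\binom{M-j}{d-l}$$
to $b(j)$. So $b$ extends to a polynomial of degree less than $R$. Let $\Lambda\ge\eta$ be the maximum of $|b|$ on $[1,M]$. Markov's inequality gives $|b'|\le2R^2\Lambda/(M-1)$ there. Hence $|b|\ge\Lambda/2$ on a subinterval of length $(M-1)/(4R^2)\ge13R^2$, and so $\sum_jb(j)^2\ge\frac{13}4R^2\eta^2$. Together with (9), this forces $\eta=0$. ∎

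For large $K$, set
$$a=\lfloor K/6\rfloor,\qquad\theta=3a,\qquad k=\lceil\log_2(106\,\theta^4)\rceil.$$
Let $u$ be the largest integer with $3k(2u+3)\le K/2$, and put $N=2u+3$ and $r=(a+1)(u+1)$. Then
$$\theta+3kN\le K,\qquad r=(1+o(1))\frac{K^2}{288\log_2K}.\tag{10}$$

*Lemma 6.4:* For large $K$ there is an indexed family of $3^k$ nonempty subsets of $[\theta]$, called *items*, each of size at most $k$, with the following property. Every $T\subseteq[\theta]$ with $|T|\le a$ contains at most $\theta$ items and is disjoint from more than $52\theta^4$ items.

*Proof:* Form each item from $k$ independent uniform draws from $[\theta]$. It suffices to treat $|T|=a$. An item lies in $T$ with probability $3^{-k}$, so $\theta$ or more do so with probability at most $1/\theta!$. The number of items disjoint from $T$ is binomial with mean $2^k\ge106\theta^4$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-2^k/8}$. For large $K$, a union bound over at most $2^\theta$ sets $T$ gives a total below one. ∎

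Let $L=3^k+\binom{3^k}2$. Identify the field $\mathbb F$ of order $2^L$ with the bit strings indexed by the items and the unordered pairs of items. Fix distinct $\omega_1,\dots,\omega_N\in\mathbb F$. Call a word $v\in\mathbb F^N$ *valid* if $\sum_jv_j=\sum_j\omega_jv_j=0$, and call $\sum_j\omega_j^2v_j$ its *content*. Since Vandermonde matrices are invertible, two properties hold.

- (P1) Distinct valid words differ in at least three coordinates.
- (P2) Every content belongs to the same number of valid words. In a uniform valid word with a given content, any $N-3=2u$ coordinates are independent and uniform.

An input $w\in\mathbb F^{\theta N}$ consists of $\theta$ blocks, each holding one word. An item is *live* if all its blocks are valid. We attach labels and an orientation to the live items:

- For a live item $e$, take the content bit indexed by $e$ from each block of $e$. The parity of these bits, written as a sign, is the *label* of $e$.
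- For live items $e$ and $e'$, take the content bit indexed by $\{e,e'\}$ from each block of $e\cup e'$. The item of smaller index *precedes* the other if the parity is even, and follows it otherwise.

Call $w$ *ordered* if this relation on the live items is transitive. If $w$ is ordered and has a live item, let $g(w)$ be the label of the first one. Otherwise let $g(w)=0$.

*Lemma 6.5:* The function $g$ has sensitivity at most $K$.

*Proof:* A change in an invalid block matters only if it makes the block valid. By (P1), at most one coordinate per block can do so. This accounts for at most $\theta$ coordinates.

A change in a valid block makes it invalid, by (P1). The only effect is to remove the items that contain the block. If $w$ is not ordered, fix three live items that form a cycle. Then $g$ stays zero unless the block lies in one of them. If $w$ is ordered, it remains so, and $g$ can change only if the block lies in the first live item.

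At most $3k$ valid blocks therefore contain pivotal coordinates. The sensitivity is at most $\theta+3kN\le K$. ∎

*Lemma 6.6:* If $p$ has degree less than $r$ and $gp\ge0$ everywhere, then $gp=0$ everywhere.

*Proof:* Write $p$ as a sum of terms that each read fewer than $r$ coordinates. Call a block *heavy* for a term if the term reads more than $u$ of its coordinates. Each term has at most $a$ heavy blocks. We show that $p$ vanishes at every ordered input, by induction on the size of its set $E$ of invalid blocks.

*Case $|E|\le a$.* Fix the invalid words on $E$. Let $w$ be uniform on the set $\Omega$ of ordered inputs that have these words on $E$ and valid words elsewhere. The live items are those disjoint from $E$. By Lemma 6.4, their number $M$ exceeds $52\theta^4$.

The labels and the pairwise orientations are parities of disjoint, nonempty sets of content bits. Hence the order $\pi$ of the live items is uniform, and the labels are independent fair signs, independent of $\pi$. Given $\pi$ and the labels, the content bits are uniform subject to these parities. Let $z\in\{\pm1\}^M$ list the labels in the order $\pi$. Then $z$ is independent of $\pi$, and $g(w)=z_1$.

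Consider one term of $p$, and let $T$ be the set of its heavy blocks outside $E$. By (P2), its expectation given all contents depends only on the contents in $T$. A parity that involves a bit outside $T$ does not affect the law of the bits in $T$. So its expectation given $\pi$ and the labels depends only on the labels and the relative order of the items contained in $T$. By Lemma 6.4, there are $d\le\theta$ such items.

Given $z$, the positions of these items form a uniform $d$-subset of $[M]$. Their relative order is uniform and independent of that subset. The expectation of the term given $z$ therefore has the form (8).

It follows that $F(z)=\mathbb E[p\mid z]$ is a $\theta$-pattern statistic, and $z_1F(z)=\mathbb E[gp\mid z]\ge0$. Lemma 6.3 gives $F=0$, so $\mathbb E[gp]=0$. Since $gp\ge0$ and $g=\pm1$ on $\Omega$, we conclude that $p=0$ on $\Omega$.

*Case $|E|>a$.* Let $w$ be ordered, and write $w^b$ for its word in block $b$. Extend the order of the live items to all items. Choose contents for the blocks in $E$ so that every pair of items is oriented according to the extended order. This is possible because each pair has its own bit, and each pair with a non-live member involves a block in $E$.

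Let $\mathcal V_b$ be the set of valid words with the content chosen for $b$. Replacing $w^b$ by a word of $\mathcal V_b$, for all $b$ in a nonempty subset of $E$, gives an ordered input with fewer invalid blocks. By induction, $p$ vanishes at every such input.

Suppose a function $\psi$ on $\mathbb F^N$ of degree at most $u$ vanishes on $\mathcal V_b$. By (P2), $\psi^2$ has the same mean on $\mathbb F^N$ as on $\mathcal V_b$, so $\psi=0$. Restriction to $\mathcal V_b$ is thus injective on functions of degree at most $u$. Hence there are real weights $\sigma_b$ on $\mathcal V_b$ such that
$$\psi(w^b)=\sum_{v\in\mathcal V_b}\sigma_b(v)\psi(v)\quad\text{whenever }\deg\psi\le u.\tag{11}$$

Hold the blocks outside $E$ fixed, and integrate $p$ against the signed measure $\bigotimes_{b\in E}(\delta_{w^b}-\sigma_b)$. Since $|E|>a$, each term of $p$ has a block in $E$ that is not heavy. By (11), the integral is zero. On the other hand, expanding the product shows that the integral is $p(w)$ plus a linear combination of values of $p$ at the replaced inputs. Hence $p(w)=0$.

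Finally, $g$ vanishes at all inputs that are not ordered, so $gp=0$ everywhere. ∎

*Theorem 6.7:* For all sufficiently large $K$ there are two binary systems satisfying Assumption 1 such that:

1) the processes other than $\mathbf Y$ have the same joint law in both;
2) in the first, $\mathbf Y$ has a parent and has pivotal indegree at most $K$, while in the second it has no parent;
3) all marginals of order at most $K^2/(300\log_2K)$ agree.

*Proof:* Stiemke's lemma [23] states that a subspace of $\mathbb R^d$ containing no nonzero nonnegative vector is orthogonal to some strictly positive vector. By Lemma 6.6, it applies to the subspace $\{gp:\deg p<r\}$. There is therefore a positive law $\mu$ with $\mathbb E_\mu[gp]=0$ whenever $\deg p<r$.

Consider $\mathcal N(\mu,g)$ and $\mathcal N(\mu,0)$. Property 1) is immediate. The function $g$ takes both signs, so Lemmas 6.1 and 6.5 give 2). By Lemma 6.1, all marginals of order at most $r$ agree, and (10) gives 3). ∎

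Theorems 5.3 and 6.2 determine the optimal order under a bound on the pivotal indegree to within a factor of nine. Like the algorithms, the lower bounds restrict only the target. We leave open whether a smaller order suffices when every process has pivotal indegree at most $K$, and whether the logarithm in Theorem 6.7 can be removed.
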